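\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\eq}{\triangleq}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\e}{\mathbf{e}}
\renewcommand{\emptyset}{\varnothing}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\head}[1]{\par\smallskip\textbf{#1}\quad}

\title{On Learning a Hidden Hypergraph\\ with Limited Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A hidden hypergraph with $t$ vertices and at most $s$ edges, each of size at most $\ell$, is to be identified by edge-detecting queries. The information theory bound of $s\ell\log_2t\,(1+o(1))$ queries is known to be attainable. For almost all hypergraphs it is attainable even if only a bounded number of bits about the answers is fed back to the party that composes the queries. We ask how many bits are needed in the worst case. We prove that $(s-1)(\ell-1)\log_2t+o(\log_2t)$ bits suffice. For fixed $\ell\ge2$ and large $s$, this amount is asymptotically necessary even to come within a constant factor of the bound. Below this threshold the trade-off is a staircase. With $\beta s\log_2t$ bits, where $\beta<\ell-1$ is not an integer, the optimal number of queries is $s^{\ell-\lfloor\beta\rfloor}\log_2t$ up to a factor $O(\log s)$. For $\beta<1$ the bounds match up to a constant, and $\lceil\log_2s\rceil$ bits already give the same order.
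\end{abstract}

\section{Introduction}

\subsection{Notations and Definitions}

We write $\eq$ for equality by definition, $[t]\eq\{1,\dots,t\}$, and $\log$ for $\log_2$. The family $\F=\F(t,s,\ell)$ consists of the hypergraphs on $V\eq[t]$ with at most $s$ edges, each nonempty and of size at most $\ell$. As usual, no edge contains another, since the larger one could never be detected. Thus $|\F|\le(t+1)^{s\ell}$.

A set $S\subseteq V$ is \emph{positive} for a hypergraph if it contains an edge, and \emph{negative} otherwise. An \emph{edge-detecting query} $S$ reveals which is the case for the hidden hypergraph $H\in\F$. We say that $S$ \emph{misses} $T$ if $S\cap T=\emptyset$.

The limit $t\to\infty$ is always taken first, and \emph{bounded} means bounded independently of $t$. The constant in $O_\ell(\cdot)$ depends only on $\ell$, and likewise for other subscripts. Throughout, $p\eq1/(2s)$, so that $(1-p)^s\ge1/2$.

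\subsection{Statement of the problem}

D'yachkov, Vorobyev, Polyanskii and Shchukin \cite{DVPS} gave two algorithms with the optimal number $s\ell\log t\,(1+o(1))$ of queries. The first finds every $H\in\F$, and it uses all earlier answers to choose each query. The second finds all but an $\varepsilon$-fraction of $\F$ in two stages. Its second stage depends only on the index of one successful layer of the first stage, that is, on a bounded number of bits. How much information about the answers is needed to choose the queries if \emph{every} hypergraph must be found?

To make this precise, we divide the work between two parties. In each stage the \emph{designer} asks a batch of queries. Only the \emph{decoder} sees the answers, and it then sends a binary message to the designer. An object is \emph{public} if it is determined by the messages sent so far. The next batch, the length of the next message and the decision to stop must be public. At the end the decoder outputs $H$. Both parties are deterministic, no errors are allowed, and the number of stages is unrestricted.

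Let $N(t,s,\ell,b)$ be the least worst-case number of queries when the messages have total length at most $b$. The case $b=0$ is non-adaptive search, and unrestricted $b$ is adaptive search. For a constant $b$ and for a real $\rho\ge0$, define the rates
\begin{align*}
R_b(s,\ell)&\eq\limsup_{t\to\infty}\frac{\log t}{N(t,s,\ell,b)},\\
R(s,\ell,\rho)&\eq\sup\;\limsup_{t\to\infty}\frac{\log t}{N(t,s,\ell,b(t))},
\end{align*}
where the supremum is over all $b(t)=(\rho+o(1))\log t$. We prove that, for fixed $\ell\ge2$ and $\beta$ and for $s\to\infty$,
$$
\frac1{R(s,\ell,\beta s)}=
\begin{cases}
\Theta(s^\ell), & 0\le\beta<1,\\
s^{\ell-\lfloor\beta\rfloor+o(1)}, & 1<\beta<\ell-1,\ \beta\notin\mathbb Z,\\
s\ell, & \beta\ge\ell-1.
\end{cases}
$$
So an algorithm with the optimal number of queries has to feed back about $1-1/\ell$ bits per query, and this is enough.

Sect.~\ref{prev} reviews earlier work. Sect.~\ref{lower} contains two lower bounds on the number of queries. Sect.~\ref{exact} determines the feedback needed for the information theory bound, and Sect.~\ref{partial} treats smaller amounts of feedback.

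\section{Previous Results}\label{prev}

For background on hidden hypergraphs, see Angluin and Chen \cite{AC}. The adaptive rate is $1/(s\ell)$ by \cite{DVPS}, which improved the algorithm of \cite{ABM} by a factor of two. In particular,
\begin{equation}\label{it}
R(s,\ell,\rho)\le1/(s\ell).
\end{equation}

Partial adaptivity is usually measured by the number of stages, with no limit on what passes between them. For $\ell=1$, two stages give a rate of order $1/s$ \cite{DGV}. For graphs, Abasi and Bshouty \cite{AB} gave a deterministic two-stage algorithm with $O(s^2\log t)$ queries. They also proved that randomized non-adaptive algorithms need $\Omega(s^2\log t)$ queries. These two results are the closest relatives of Theorems 4 and 1 below, respectively.

The number of feedback bits has been studied for error-correcting codes by Haeupler, Kamath and Velingker \cite{HKV} and by Gupta, Guruswami and Zhang \cite{GGZ}. In \cite{GGZ}, feedback of logarithmic length gives the same error resilience as full feedback. We borrow from that paper the idea of decoding to a short list and then describing a partition that separates the list. We know of no earlier bounds on the feedback needed to learn a hypergraph.

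\subsection{Cover-Free Codes and Sunflowers}

A \emph{code} of length $N$ and size $t$ is a binary $N\times t$ matrix. We regard its rows as subsets of $[t]$, that is, as queries.

\head{Definition 1.}
A code is a \emph{cover-free (CF) $(s,\ell)$-code} if, for all disjoint $Z,T\subseteq[t]$ with $|Z|=\ell$ and $|T|=s$, some row contains $Z$ and misses $T$.
\smallskip

Let $R_{cf}(s,\ell)$ be the upper limit of $(\log t)/N$ over the shortest such codes. It is known \cite{DVMT,SWZ} that $R_{cf}(s,\ell)\le R_0(s,\ell)\le R_{cf}(s-1,\ell)$ and that, for fixed $\ell$,
\begin{equation}\label{na}
\Omega(s^{-\ell-1})\le R_0(s,\ell)\le O(s^{-\ell-1}\log s).
\end{equation}
We use the bound of D'yachkov and Rykov \cite{DR}:
\begin{equation}\label{dr}
R_{cf}(d,1)=O(d^{-2}\log d),\qquad d\to\infty.
\end{equation}

We also use the sunflower lemma \cite{ER}. It states that among more than $r!\,(m-1)^r$ distinct sets of size $r$ there are $m$ whose pairwise intersections all equal one set $Y$. The differences between these sets and $Y$ are called \emph{petals}.

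\section{Lower Bounds on the Number of Queries}\label{lower}

A code \emph{identifies} $H$ if no other member of $\F$ gives the same answers on its rows. An algorithm with $b$ bits of feedback has at most $2^b$ message histories, and each history determines the code formed by all the queries. If $H'$ answers like $H$ on the code used for $H$, then the two runs coincide, so $H'=H$. Hence an algorithm with $N$ queries has the following property.

\smallskip
$(*)$ \textit{There are at most $2^b$ codes of length at most $N$ such that every $H\in\F$ is identified by one of them.}
\smallskip

Both lower bounds use only $(*)$. The first reflects the cost of showing that no edge has been overlooked.

\head{Theorem 1.}
\textit{For $s,\ell\ge2$ and every integer $d\ge1$,
$$
1/R(s,\ell,\rho)\ge d^{\ell-1}\bigl(s-1-\rho-(\ell-1)d\bigr).
$$
In particular, $1/R(s,\ell,\rho)\ge\lfloor(s-1-\rho)/\ell\rfloor^\ell$ for $\rho\le s-1$.}

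\head{Proof of Theorem 1.}
Fix a code of length at most $N$. Call $T\subseteq V$ \emph{good} if every nonempty $Z\subseteq V\setminus T$ with $|Z|\le\ell$ lies in a row that misses $T$. If the code identifies the hypergraph whose edges are the singletons of an $(s-1)$-set $T$, then $T$ is good. Otherwise some $Z$ could be added as an edge without changing any answer.

We count the good sets by encoding them, in the manner of Kleitman and Winston \cite{KW}. Given a good $T$, we build sets $T_0\subseteq T$ and $Z\subseteq V\setminus T$, both initially empty. A row is \emph{live} if it contains $Z$ and misses $T_0$. Step $i=1,\dots,\ell-1$ begins with at most $N/d^{i-1}$ live rows. During this step a vertex is \emph{light} if it lies in at most $N/d^i$ currently live rows.

While $T$ has a vertex that is not light, we put such a vertex into $T_0$. Each insertion removes more than $N/d^i$ live rows, so there are at most $d-1$ insertions. Afterwards all vertices of $T$ are light. If no other vertex is light, we stop. In this case $T$ is the set of light vertices, and it is determined by $(i,T_0,Z)$. Otherwise we replace $Z$ by $Z\cup\{z\}$ for a light vertex $z\notin T$. This leaves at most $N/d^i$ live rows and ends the step.

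Suppose all $\ell-1$ steps are completed. We then record which live rows miss $T$. For every $v\notin T$, the set $Z\cup\{v\}$ lies in one of these rows. So their union is $V\setminus T$, and $T$ is again determined.

Since $|T_0|\le(\ell-1)(d-1)$ and $|Z|\le\ell-1$, the number of good sets is at most
\begin{equation}\label{good}
\ell\,(t+1)^{(\ell-1)d}\,2^{N/d^{\ell-1}}.
\end{equation}
By $(*)$, this number is at least $2^{-b}\binom t{s-1}$. Taking logarithms proves the first claim. The second follows with $d=\lfloor(s-1-\rho)/\ell\rfloor$, and it is trivial if this number is zero. \qed

\smallskip
The bound \eqref{good} also shows that the capacity of almost cover-free $(s,\ell)$-codes, defined in \cite{ACF}, is at most $\lfloor s/\ell\rfloor^{-\ell}$ for $s\ge\ell$. This matches the order of the random coding bound in \cite{ACF}, where the upper bound is $1/(s\ell)$.

The second lower bound reflects the cost of showing that a small edge is not merely the common part of many larger edges.

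\head{Theorem 2.}
\textit{For all integers $1\le u\le\ell-1$ and $d\ge1$ with $ud<s$,}
$$
\frac1{R(s,\ell,\rho)}\ge\frac{d^{u-1}}{R_{cf}(d,1)}\left(\ell-u-\frac{\rho}{s-ud}\right).
$$

\head{Proof of Theorem 2.}
Call a set $\e$ \emph{$d$-private} in a code if, for every $T\subseteq V\setminus\e$ with $|T|\le d$, some row contains $\e$ and misses $T$. Let $M(n)$ be the largest size of a CF $(d,1)$-code of length at most $n$. We have $M(n)\ge d$, since Definition 1 is vacuous for size $d$. A family of $k$-sets is \emph{$k$-partite} if there are $k$ disjoint parts such that every member has one vertex in each.

\head{Lemma 1.}
\textit{Let $k\ge0$ and $u\ge1$. If $G$ is a $k$-partite family of $ud$-private sets in a code of length at most $d^{u-1}n$, then $|G|\le(d+1)^kt^{u-1}M(n)$.}

\head{Proof of Lemma 1.}
The case $k=0$ is trivial. For $u=1$, assign to each $\e\in G$ the column that marks the rows containing $\e$. Given distinct $\e_0,\dots,\e_d\in G$, form $T$ by taking a vertex from each $\e_i\setminus\e_0$, $i\ge1$. Some row contains $\e_0$ and misses $T$. Thus the columns form a CF $(d,1)$-code, and $|G|\le M(n)$.

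For $u\ge2$ we use induction on $k$. Let $V_1$ be the first part, and put $G_v\eq\{\e\setminus\{v\}:v\in\e\in G\}$ for $v\in V_1$. Once $V_1$ is removed from every row, the members of $G_v$ are $ud$-private. Hence
$$
|G_v|\le(d+1)^{k-1}t^{u-1}M(n).
$$

Now take any $W\subseteq V_1$ with $|W|=d$. For some $w\in W$, at most $d^{u-2}n$ rows intersect $W$ in exactly $\{w\}$. Keep only these rows and remove $V_1$ from them. In the resulting code the members of $G_w$ are $(u-1)d$-private: given $T$, apply the privacy of $\e$ to $(T\setminus V_1)\cup(W\setminus\{w\})$. Hence
$$
|G_w|\le(d+1)^{k-1}t^{u-2}M(n).
$$
As $W$ was arbitrary, fewer than $d$ vertices of $V_1$ violate this stronger bound. Summing $|G_v|$ over $V_1$ proves the lemma. \qed

\smallskip
Put $k\eq\ell-1$ and $m\eq s-ud$. Suppose a code identifies a hypergraph $H$ consisting of $m$ disjoint edges of size $k$. Then every edge $\e$ of $H$ is $ud$-private. Indeed, suppose that $T$ witnesses the contrary. Replace $\e$ by the sets $\e\cup\{x\}$, $x\in T$, and keep only the inclusion-minimal edges. The new hypergraph belongs to $\F$ and gives the same answers on the code. It differs from $H$, because $\e$ is negative for it.

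A random partition shows that every family of $k$-sets has a $k$-partite subfamily with at least a $k!/k^k$ fraction of its members. By Lemma 1, a code of length at most $N$ therefore has $O_{d,\ell}(t^{u-1}M(N/d^{u-1}))$ $ud$-private $k$-sets. There are $t^{km-o(1)}$ choices of $H$, so $(*)$ gives
$$
t^{km-o(1)}\le2^b\bigl(t^{u-1}M(N/d^{u-1})\bigr)^m.
$$
Take logarithms, divide by $m\log t$, and use the inequality $\log M(n)\le(R_{cf}(d,1)+o(1))\,n$. This proves Theorem 2. \qed

\section{Reaching the Information Theory Bound}\label{exact}

The adaptive algorithm of \cite{DVPS} alternates binary searches with an exhaustive search for the next positive set. We follow the same plan, but one vertex of every edge of size $\ell$ is not sent to the designer.

\head{Theorem 3.}
\textit{Let $s,\ell\ge1$. If $\rho\ge(s-1)(\ell-1)$, then $R(s,\ell,\rho)=1/(s\ell)$.}

\head{Proof of Theorem 3.}
By \eqref{it}, it suffices to give an algorithm. Its main tool applies a familiar constant-weight test (see, e.g., \cite{AB}) to one digit of a vertex at a time.

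\head{Lemma 2.}
\textit{Let $D$ be an unknown set of bounded size, and let $A$ be a public set that meets $D$. Suppose one query tells whether a given subset of $A$ meets $D$. With $(1+o(1))\log t$ queries and $o(\log t)$ bits, the decoder can find some $x\in D$ and make public a set $A'\subseteq A$ with $A'\cap D=\{x\}$.}

\head{Proof of Lemma 2.}
Let $n\eq\lceil\sqrt{\log t}\,\rceil$, and write each vertex as $n$ digits of $n$ bits. Encode the $2^n$ digit values by distinct binary words of length $n'=n+O(\log n)$, all of the same weight.

For $i=1,\dots,n$, ask $n'$ queries. The $r$-th consists of the vertices of $A$ whose $i$-th digit has a $1$ in position $r$ of its word. The answer vector is the disjunction of the words of the $i$-th digits of $A\cap D$. It has the common weight exactly when these digits coincide, and then it reveals their value. The decoder sends one bit saying whether this happened. If it did not, one of these digits is found by binary search, with $n$ queries and $n$ bits. The set $A$ is then restricted to the vertices with that $i$-th digit.

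Each restriction makes $A\cap D$ smaller and leaves it nonempty, so there are fewer than $|D|$ restrictions. At the end the elements of $A\cap D$ agree in all digits, and the decoder knows these digits. The cost is $nn'+O(n)$ queries and $O(n)$ bits. \qed

\smallskip
\emph{Finding an edge in a public positive set $S$.}
We maintain a public set $K\subseteq S$ that is contained in every edge inside $S$. Initially $K=\emptyset$. One query and one bit establish whether $K$ is positive. While $K$ is negative and $|K|<\ell-1$, we find the least $v$ for which $K\cup(S\cap[v])$ is positive. This is done by binary search, with all answers sent. We replace $S$ by this set and add $v$ to $K$. By minimality, $v$ was not in $K$, and every edge inside the new $S$ contains $v$.

If the loop ends with $K$ positive, then $K$ is an edge, and it is public. Otherwise $|K|=\ell-1$, and the edges inside $S$ are the sets $K\cup\{x\}$, $x\in D$, for some nonempty $D\subseteq S\setminus K$. The query $K\cup B$ tells whether $B\subseteq S\setminus K$ meets $D$. Lemma 2 gives an edge $K\cup\{x\}$ and a public set $A'$ disjoint from $K$, such that $x$ is the only $y\in A'$ for which $K\cup\{y\}$ is an edge. In both cases the cost is at most $(\ell+o(1))\log t$ queries and $(\ell-1+o(1))\log t$ bits.

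\smallskip
\emph{Finding the next set $S$.}
Consider the sets $K$ and $A'$ of all the edges found so far. Take the coarsest partition of $V$ in which every vertex of every $K$ is a class by itself and every $A'$ is a union of classes. This partition is public and has a bounded number of classes. We query all unions of classes.

Let $\e$ be an edge not yet found, and let $\bar\e$ be the union of the classes that meet it. We claim that $\bar\e$ contains no found edge. If it contained a public edge $K$, then $K\subseteq\e$, which is impossible. Suppose it contains a found edge $K\cup\{x\}$ of size $\ell$. Then $K\subseteq\e$, and $\e$ has a vertex $y$ in the class of $x$. Hence $y\in A'$ and $\e=K\cup\{y\}$. This forces $y=x$, a contradiction.

Thus, unless all edges have been found, some positive union contains no found edge. The decoder names it with a bounded number of bits, and it becomes the next $S$. If there is no such union, the algorithm stops.

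\smallskip
\emph{The last edge.}
If $s-1$ edges have been found, the next $S$ contains exactly one edge $\e$. A set $B\subseteq S$ meets $\e$ if and only if $S\setminus B$ is negative. So we may apply Lemma 2 with $D=\e$ and $A=S$, remove $A'$ from $A$, and repeat while $A$ meets $\e$. This finds $\e$ with at most $(\ell+o(1))\log t$ queries and $o(\log t)$ bits. Adding up the costs proves Theorem 3. \qed

\smallskip
Let $\rho^*(s,\ell)\eq\inf\{\rho:R(s,\ell,\rho)=1/(s\ell)\}$. Theorem 3 gives $\rho^*(s,1)=0$. Hypergraphs behave differently.

\head{Corollary 1.}
\textit{For fixed $\ell\ge2$ and $s\to\infty$,
$$
(\ell-1)s-O\bigl(s^{2/3}\log^{1/3}s\bigr)\le\rho^*(s,\ell)\le(\ell-1)(s-1).
$$
For any constant $C$, a lower bound of the same form holds for every $\rho$ with $R(s,\ell,\rho)\ge1/(Cs)$.}

\head{Proof of Corollary 1.}
The upper bound is Theorem 3. If $R(s,\ell,\rho)\ge1/(Cs)$, then Theorem 2 with $u=1$ gives
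$$
\rho\ge(s-d)\bigl(\ell-1-Cs\,R_{cf}(d,1)\bigr).
$$
Take $d=\lceil s^{2/3}\log^{1/3}s\rceil$ and apply \eqref{dr}. \qed

\section{Learning a Hidden Hypergraph\\ below the Threshold}\label{partial}

We begin with a bounded number of feedback bits.

\head{Theorem 4.}
\textit{For $s,\ell\ge1$ and every integer $b\ge0$,
$$
1/R_b(s,\ell)=O_\ell\bigl(s^\ell+2^{-b}s^{\ell+1}\bigr),
$$
and two stages suffice.}
\smallskip

The first term is necessary by Theorem 1 (by \eqref{it} if $\ell=1$). The second is necessary up to a factor $O(\log s)$ by \eqref{na}, because joining the codes in $(*)$ gives $R_b\le2^bR_0$.

\head{Proof of Theorem 4.}
We state the first stage in a general form, for later use. Let $\mu$ be a distribution of a random set $S\subseteq V$. We say that $\mu$ \emph{$\delta$-exposes} a set $K$ if
$$
\Pr\{K\subseteq S,\ S\cap T=\emptyset\}\ge\delta
$$
for every $T\subseteq V\setminus K$ with $|T|\le s$. Put $L\eq\ell\cdot\ell!\,(2s)^\ell$.

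\head{Lemma 3.}
\textit{For any $\mu$, $0<\delta\le1$ and $0\le k<\ell$, there is a code of length $O_\ell(\delta^{-1}s^{\ell-k}\log t)$ with the following property. Let all members of $\A\subseteq\F$ give the same answers on the code, and let $K$ be a $k$-set that $\mu$ $\delta$-exposes. Then at most $L$ sets containing $K$ occur as edges of members of $\A$.}

\head{Proof of Lemma 3.}
A \emph{configuration} consists of a $\delta$-exposed $k$-set $K$ and pairwise disjoint sets $Y,T,B_1,\dots,B_s$ with
$$
K\subseteq Y,\qquad|T|\le s,\qquad1\le|B_i|\le\ell-|Y|.
$$
A row \emph{serves} the configuration if it misses $T$ and contains $Y\cup B_i$ for some $i$.

Draw a row $S\cup S'$, where $S$ has distribution $\mu$ and $S'$ contains each vertex independently with probability $p$. Since $1-(1-x)^s\ge sx/2$ for $0\le x\le1/s$, the row serves a given configuration with probability at least
$$
\delta\cdot p^{|Y|-k}(1-p)^s\cdot\tfrac12\,s\,p^{\ell-|Y|}\ge\tfrac14\,\delta s\,p^{\ell-k}.
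$$
There are at most $(t+1)^{4s\ell}$ configurations. By the union bound, some code of length $\lfloor16\ell\delta^{-1}p^{k-\ell}\ln(t+1)\rfloor+1$ serves all of them.

Suppose that more than $L$ edges containing $K$ occur in $\A$. Then $2s$ of them have equal size and form a sunflower, with common part $Y\supseteq K$ and nonempty petals. The set $Y$ is a proper subset of an edge of some $H'\in\A$, so it is negative for $H'$. Form $T$ by taking a vertex outside $Y$ from each edge of $H'$. At least $s$ petals $B_1,\dots,B_s$ miss $T$. A row serving this configuration is negative for $H'$ and positive for another member of $\A$, a contradiction. \qed

\smallskip
In the first stage we use Lemma 3 with $k=0$, $\delta=1$ and $\mu$ concentrated on $\emptyset$. The family $\A$ of hypergraphs consistent with the answers then has at most $2^L$ members.

For the second stage, draw $2^b$ codes of length $n$ whose entries are independently equal to $1$ with probability $p$. Of two distinct hypergraphs, one has an edge that is negative for the other. A random row therefore distinguishes them with probability at least $p^\ell(1-p)^s\ge p^\ell/2$. The probability that none of the codes distinguishes all members of a given $\A$ is at most
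$$
\bigl(4^L\exp(-np^\ell/2)\bigr)^{2^b}.
$$
At most $(t+1)^{s\ell}$ families $\A$ can arise. So, with $n$ equal to $2^{1-b}p^{-\ell}s\ell\ln(t+1)$ plus a bounded term, we can fix the codes so that every $\A$ has a suitable one. The decoder sends its index. This proves Theorem 4. \qed

\smallskip
We now come to the main result.

\head{Theorem 5.}
\textit{Fix $\ell\ge2$ and a number $0\le\beta<\ell-1$ that is not a positive integer. There are $c_1,c_2>0$, depending only on $\ell$ and $\beta$, such that for all large $s$,
$$
\frac{c_1}{s^{\ell-\lfloor\beta\rfloor}}\le R(s,\ell,\beta s)\le\frac{c_2\log s}{s^{\ell-\lfloor\beta\rfloor}}.
$$
For $\beta<1$ the factor $\log s$ can be omitted.}

\head{Proof of Theorem 5.}
Put $j\eq\lfloor\beta\rfloor$. For $j=0$, apply Theorem 1, and Theorem 4 with $b=\lceil\log s\rceil$. From now on, $1\le j\le\ell-2$.

For the upper bound, let $u\eq\ell-1-j$ and choose $\eta>0$ with $\beta<(j+1)(1-u\eta)$. Theorem 2 with $d=\lfloor\eta s\rfloor$, together with \eqref{dr}, gives $1/R(s,\ell,\beta s)=\Omega(s^{u+1}/\log s)$. This is the claimed bound, since $u+1=\ell-j$.

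For the lower bound we construct an algorithm with $O_{\ell,\beta}(s^{\ell-j}\log t)$ queries. It finds at most $s$ small sets, called kernels, such that every edge contains one. For a kernel of size $j+1$, the decoder sends only the $j$ differences between its vertices. The designer can then treat the kernel as a single vertex.

We need two more tools. The first is Newman's sampling argument \cite{N}.

\head{Lemma 4.}
\textit{Suppose that, at some point of an algorithm, a probability distribution is public and the decoder knows an event of probability at least $1/2$. Then $O(\log\log t)$ bits suffice to make public an outcome that belongs to this event.}

\head{Proof of Lemma 4.}
Fix the preceding part of the algorithm and the message history. The event is then a function of $H$. Draw $\lfloor\log|\F|\rfloor+1$ independent samples. With positive probability, the event of every $H$ contains a sample. Fix such a list in advance, and let the decoder send an index. \qed

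\smallskip
In particular, let the decoder know a bounded set $W$. A random coloring of $V$ with $|W|^2+1$ colors is injective on $W$ with probability at least $1/2$. So $O(\log\log t)$ bits make public a partition of $V$ into a bounded number of classes that \emph{separates} $W$, meaning that no class has two vertices of $W$.

\head{Lemma 5.}
\textit{Let $q\ge\ell+1$. Suppose that $G\in\F$ has at least one edge, that all its edges lie in a public set $S$, and that subsets of $S$ can be queried in $G$. With $O_{q,\ell}(s\log t)$ queries and $O(\log\log t)$ bits, the decoder can find a nonempty set that is either an edge of $G$ or contained in more than $q$ edges of $G$.}

\head{Proof of Lemma 5.}
Fix $O_{q,\ell}(\log t)$ colorings $V\to[q\ell]$ such that every set of at most $q\ell$ vertices is colored injectively by one of them. Random colorings provide such a family.

In one \emph{pass} we query, for every coloring and every set of colors, the vertices of $S$ that have these colors. Suppose some coloring has two distinct minimal positive color sets $C$ and $C'$. Then the decoder names this coloring and $C$, we restrict $S$ to the colors in $C$, and a new pass begins. Each minimal positive color set is the color set of an edge inside $S$. So at least one edge remains inside $S$ and at least one is lost. Hence there are at most $s$ passes.

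In the last pass, each coloring has a unique minimal positive color set $C$. It is the color set of some remaining edge, and it is contained in the color set of every remaining edge. Let $K$ be the intersection of the remaining edges.

The set $K$ is nonempty. Otherwise at most $\ell+1$ remaining edges would already have empty intersection, and a coloring injective on their union would give $C=\emptyset$. Next, suppose that at most $q$ edges remain. A coloring injective on their union shows that one of them is contained in all the others. Then it is the only one, and it equals $K$.

Finally, the decoder can compute $K$ as the intersection of the positive queries of the last pass. Indeed, each of these contains $K$. If $v$ is outside a remaining edge $\e$, a coloring injective on $\e\cup\{v\}$ gives a positive query without $v$. \qed

\smallskip
Put $q\eq\lfloor\ell/(\beta-j)\rfloor+1\ge\ell+1$. Call a vertex \emph{heavy} if it lies in more than $q$ edges of $H$. There are at most $s\ell/q\le(\beta-j)s$ heavy vertices.

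\smallskip
\emph{Phase 1: finding the kernels.}
We maintain a public set $P$ of heavy vertices and a list of \emph{kernels} known to the decoder. Both are initially empty. A \emph{short} kernel is a public edge with at most $j$ vertices. A \emph{long} kernel is a $(j+1)$-subset of an edge. A set is \emph{free} if it contains no kernel.

Let $U$ be the family of nonempty free sets of size at most $\ell$ that lie in no negative query asked so far. The decoder knows $U$. This family never grows, and it contains all free edges. The phase alternates between two steps, starting with Step A.

\smallskip
\emph{Step A: searching for a free positive set.}
The decoder makes public a partition that separates the vertices of the kernels. We refine it so that every vertex of a short kernel is a class by itself. The decoder also names the classes of the vertices of each long kernel. All unions of classes are queried. If a free union is positive, the decoder names it and we go to Step B.

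Otherwise, consider any $Z\in U$. The union of the classes that meet $Z$ is positive by the definition of $U$, so it contains a kernel. This kernel is not short, since $Z$ is free. Hence $Z$ meets all $j+1$ classes of some long kernel.

If $U\ne\emptyset$, define a public random query as follows. Choose a long kernel uniformly. Then include the vertices independently, with probability $1/2$ in the classes of this kernel and with probability $p$ elsewhere.

For $Z\in U$, form $T$ by taking a vertex outside $Z$ from each kernel. We check below that there are at most $s$ kernels. So, with probability at least $1/s$, the set $Z$ meets all classes of the chosen kernel. In that case at most $\ell-j-1$ vertices of $Z$ lie outside these classes, and at most $j+1$ vertices of $T$ lie inside them. The query therefore contains $Z$ and misses $T$ with probability at least
$$
\tfrac1s\cdot2^{-\ell}p^{\ell-j-1}\cdot2^{-\ell}(1-p)^s\ge\gamma\eq4^{-\ell}p^{\ell-j}.
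$$
A query that misses $T$ is free.

Take a batch of $n\eq\lceil\sqrt{\log t}\,\rceil$ independent queries. By Markov's inequality, with probability at least $1/2$ no more than $2\exp(-\gamma n)|U|$ members of $U$ lie in no free query of the batch. The decoder knows this event, and it selects such a batch by Lemma 4. The batch is asked. If a free query in it is positive, the decoder names that query and we go to Step B. Otherwise $|U|$ has been multiplied by at most $2\exp(-\gamma n)$, and we take another batch. Phase 1 ends when $U$ is found to be empty in this step.

\smallskip
\emph{Step B: using a public free positive set $S$.}
Query $(S\setminus P)\cup Y$ for all $Y\subseteq S\cap P$. The decoder names a minimal $Y$ with a positive answer. Every edge inside $(S\setminus P)\cup Y$ then contains $Y$.

Query $Y$. If it is positive, it is an edge, and we put $K\eq Y$. Otherwise the sets $\e\setminus Y$, over the edges $\e\subseteq(S\setminus P)\cup Y$, form a hypergraph $G\in\F$. A query $B\subseteq S\setminus P$ to $G$ is simulated by $B\cup Y$. Lemma 5 gives a set $K'$, and we put $K\eq Y\cup K'$. In both cases $K$ lies in an edge inside $S$.

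If $|K|>j$, the decoder adds a $(j+1)$-subset of $K$ to the list as a long kernel. If $|K|\le j$, it sends the vertices of $K\setminus P$, names $K\cap P$, and $K$ is queried. A positive $K$ is an edge and becomes a short kernel. If $K$ is negative, then $K'$ is not an edge of $G$. By Lemma 5 its vertices are heavy, and they are added to $P$. We return to Step A.

\smallskip
Each new kernel lies in an edge that was free and now ceases to be free. Thus distinct kernels are assigned distinct edges containing them, and there are at most $s$ kernels. Every execution of Step B adds a kernel or enlarges $P$, so there are at most $2s$ executions. Together they use $O_{\ell,\beta}(s^2\log t)$ queries.

Since $U$ never grows and initially $|U|\le(t+1)^\ell$, the number of batches in the whole phase is at most
$$
2s+1+\frac{\ell\ln(t+1)}{\gamma n-\ln2}.
$$
The batches use $O_\ell(s^{\ell-j}\log t)$ queries and $O(n\log\log t)=o(\log t)$ bits. At the end of the phase, every edge contains a kernel.

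\smallskip
\emph{Phase 2: exposing the long kernels.}
We keep the last partition of Step A and identify $V$ with $\mathbb Z_t$. A vertex in more than $q$ long kernels is heavy, because their assigned edges are distinct. The decoder sends each such vertex that is not yet in $P$, and it is added to $P$.

For every long kernel $K=\{v_0,\dots,v_j\}$, the decoder sends the differences $v_1-v_0,\dots,v_j-v_0$ and names the class of each $v_i$. If $K$ meets $P$, it also names a position $i$ and the element of $P$ equal to $v_i$. This makes $K$ public.

If $K$ misses $P$, call a translate $K+a$ a \emph{copy} of $K$ when $v_i+a$ is in the class of $v_i$ for every $i$. The family of copies of $K$ is public and includes $K$.

Every vertex $x$ lies in at most $q$ copies in total. Indeed, if $x=v_i+a$ lies in a copy of $K$, then $v_i$ is the only kernel vertex in the class of $x$. This determines $v_i$ and $a$. As $v_i\notin P$, there are at most $q$ choices of $K$.

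Define a public distribution $\mu$ as an equal mixture of two random sets. The first is a uniformly chosen long kernel that meets $P$, or $\emptyset$ if there is none. The second is a union of copies, each selected independently with probability $1/(2qs)$. A long kernel that meets $P$ is $1/(2s)$-exposed by $\mu$. For any other long kernel $K$, a set $T\subseteq V\setminus K$ with $|T|\le s$ meets at most $qs$ copies, and $K$ is not among them. So the random set contains $K$ and misses $T$ with probability at least
$$
\frac12\cdot\frac1{2qs}\left(1-\frac1{2qs}\right)^{qs}\ge\delta\eq\frac1{8qs}.
$$
Thus $\mu$ $\delta$-exposes every long kernel. The designer asks the code of Lemma 3 for $\mu$, $\delta$ and $k=j+1$. Its length is $O_{\ell,\beta}(s^{\ell-j}\log t)$.

\smallskip
\emph{Phase 3: finishing.}
Let $\A$ be the family of hypergraphs consistent with all answers so far. The algorithm would have run in the same way on each of them. Hence every edge of a member of $\A$ is a short kernel or contains a long kernel. By Lemma 3, these edges cover a set $W$ of at most $s\ell L$ vertices.

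The decoder makes public a partition that separates $W$, and all unions of classes are queried. A set $Z\subseteq W$ has the same answer as the union of the classes that meet it. So the decoder knows the minimal positive subsets of $W$, and these are the edges of $H$.

\smallskip
Since $\ell-j\ge2$, the total number of queries is $O_{\ell,\beta}(s^{\ell-j}\log t)$. Each kernel costs at most $j\lceil\log t\rceil$ bits, and each vertex of $P$ costs $\lceil\log t\rceil$ bits. All other messages, including those that say which case has occurred, take $o(\log t)$ bits. The feedback is therefore at most
$$
\bigl(js+(\beta-j)s+o(1)\bigr)\log t=(\beta s+o(1))\log t.
$$
This proves Theorem 5. \qed

\smallskip
Two points remain open. The factor $\log s$ in Theorem 5 comes only from \eqref{dr}, and it would disappear if $R_{cf}(d,1)=O(d^{-2})$. At the jump points $\beta=1,\dots,\ell-2$, we know only that the rate lies between its values on the two adjacent steps.

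\end{document}
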